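# Learning Linear Dynamical Systems from Unordered States and Recovering Their Time Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Many measurements of dynamical systems come without time stamps. Huang and Schneider (2009) posed the problem of learning a linear system from such data. The stationary case appears hopeless, because very different systems share one stationary distribution. We study stationary Gaussian systems in dimension $d$, with unknown transition matrix and unknown noise covariance. We assume that the system mixes at a constant rate and that a constant share of its variance is predictable. (i) We show that a contrastive cross-covariance matrix, computed from all pairs of the $n$ unordered states, amplifies any correlation between a low-rank similarity and the true dynamics. (ii) By iterating its singular value decomposition (SVD), we learn the transition matrix in polynomial time, up to time reversal and to any fixed accuracy. This holds for $C\le d\le n/(\log n)^C$ and for arbitrary unknown sampling times, provided that a constant fraction of them are consecutive. (iii) For a complete shuffled trajectory with $d\ge C\log n$, we recover the whole time order in polynomial time, and hence attain the estimation rate available with time stamps. We also show that neither lower bound on $d$ can be removed.

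## 1 Introduction

System identification estimates the law of motion of a process from its observed states. It is a basic tool in control, econometrics and biology. For linear systems observed in time order, least squares is efficient and its error is well understood (Simchowitz et al., 2018).

In applications such as gene expression, the order may be unavailable. Huang and Schneider (2009) asked how to learn a linear system without sequence information, and proposed approximate likelihood methods. One obstacle is identifiability. For every orthogonal $O$, the system
$$y_{t+1}=\rho\,Oy_t+\sqrt{1-\rho^2}\,w_t,\qquad w_t\sim N(0,I_d),$$
has stationary law $N(0,I_d)$. The distribution of a state therefore says nothing about $O$, and consecutive states need not be close. A second obstacle is computation, since the likelihood involves all $n!$ orders. To our knowledge, no efficient method was known to learn a general stationary system from an unordered trajectory, even in this example.

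Our approach comes from multimodal contrastive learning. Nakada et al. (2023) showed that a gradient step on a contrastive loss is an ascent step for the SVD objective of a *contrastive cross-covariance* $\sum_{s,t}\beta_{st}x_s\tilde x_t^\top$. Its weights depend on the current similarity, and it remains informative when many pairs are wrong. We regard the present and the next state as two modalities whose samples have been pooled and shuffled. After whitening, the transition matrix is exactly their cross-covariance.

**Our contributions** are the following. (i) We compute the contrastive cross-covariance of an unordered trajectory, uniformly over low-rank similarities. Uniformity lets us reuse the same dependent data in every round. (ii) We learn the dynamics in polynomial time once the dimension exceeds a constant, with a sample size nearly linear in the dimension. This includes dimensions in which no method can find a constant fraction of the consecutive pairs. (iii) We recover the exact order in polynomial time once $d\ge C\log n$, which is optimal up to the constant.

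Section 2 introduces the model and the contrastive cross-covariance. Section 3 treats the dynamics, Section 4 treats the order, and Section 5 discusses limitations. All proofs are in the appendix.

### 1.1 Related Works

**Learning Dynamics without Sequence Information.** Huang, Song and Schneider (2010) extended the likelihood methods to nonlinear systems. Huang and Schneider (2011) use unordered stationary samples to regularize an estimate from ordered ones. Huang and Schneider (2013) give guarantees for Markov and hidden Markov models from many sets of samples with varying initial distributions. Khoo et al. (2024) recover time labels for noisy samples of a smooth curve. Weinreb et al. (2018) explain why a stationary distribution leaves the dynamics undetermined. We need neither ordered data nor a changing distribution. The information we use lies in the $n^{-1/2}$ fluctuations of the empirical distribution.

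**Matching and Broken Samples.** Even et al. (2024) study matching two Gaussian clouds that differ by an unknown rotation. Niu, Schramm and Xu (2026) give a polynomial-time algorithm above a constant correlation. Huang, Jiao, Li and Li (2026) handle every fixed correlation for random geometric graphs. Wang and Hu (2026) allow an unknown covariance, with estimators that search over matchings. These models have separate datasets and independent objects, whereas we have one dependent dataset. Bagaria et al. (2020) recover a hidden Hamiltonian cycle from independent edge weights with known laws.

We borrow two ideas from this literature. Enumerating a constant number of seeds, and then passing to ever more numerous but weaker features, is due to Ding and Li (2022). The fact that dependence survives shuffling in the fluctuations of empirical moments is central to work on broken samples (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025; Gong, Wu and Xu, 2026).

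**Contrastive Learning and SVD.** Tian (2022) related unimodal contrastive losses to principal component analysis. Nakada et al. (2023) gave the multimodal version and used it to pair unpaired data, starting from an accurate similarity learned on paired data. Self-training from a small seed dictionary is also used in word translation (Artetxe et al., 2017).

### 1.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. A *contraction* is a matrix with $\|M\|\le1$. The map $\operatorname{clip}$ replaces each singular value $\sigma$ by $\min(\sigma,1)$. The set $\mathbb O_{d,k}$ consists of the $d\times k$ matrices with orthonormal columns. A *matching* is a set of disjoint ordered pairs of distinct indices. We put $L=\log n$ and assume $n\ge3$. Running times count real arithmetic operations and SVDs.

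## 2 Unordered States and Contrastive Cross-Covariance

### 2.1 Data Generating Process

Let $(y_t)_{t\in\mathbb Z}$ be the stationary solution of
$$y_{t+1}=Fy_t+w_t,\qquad w_t\overset{\text{iid}}\sim N(0,\Sigma_w),$$
and let $\Sigma\succ0$ be the covariance of $y_t$. Fix $\mathcal T\subset\mathbb Z$ with $|\mathcal T|=n$. We observe $\{y_t:t\in\mathcal T\}$ in uniformly random order. None of $F$, $\Sigma_w$, $\Sigma$ and $\mathcal T$ is known.

Put $x_t=\Sigma^{-1/2}y_t$ and $A=\Sigma^{-1/2}F\Sigma^{1/2}$. The autocovariances $C_m=\mathbb E[x_{t+m}x_t^\top]$ satisfy $C_m=A^m$ and $C_{-m}=C_m^\top$ for $m\ge0$. Let
$$p_m=p_{-m}=n^{-1}|\{t\in\mathcal T:t+m\in\mathcal T\}|.$$
Fix constants $\rho,\theta,p\in(0,1)$, known to the algorithm.

**Assumption 2.1.** $\|A\|\le\rho$ and $\|A\|_F^2\ge\theta d$.

**Assumption 2.2.** $p_1\ge p$.

Assumption 2.1 says that the canonical correlations between consecutive states are at most $\rho$ and have mean square at least $\theta$. It holds, for example, if $\Sigma_w=I$, $\|F\|\le\rho$ and $\|F\|_F^2\ge2\theta d$. No symmetry or genericity is required. Assumption 2.2 excludes independent snapshots, which carry no information about $A$.

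Reversing time replaces $A$ by $A^\top$ and leaves the observed set unchanged. We therefore measure the error of an estimate $\hat F$ by
$$\operatorname{err}(\hat F)=\min_{A'\in\{A,A^\top\}}d^{-1}\|\Sigma^{-1/2}\hat F\Sigma^{1/2}-A'\|_F^2 .$$

### 2.2 Amplifying a Similarity via SVD

Let $\hat\Sigma=n^{-1}\sum_{t\in\mathcal T}y_ty_t^\top$ and $\tilde x_t=\hat\Sigma^{-1/2}y_t$. We index points by their times for convenience, but no algorithm below uses those indices.

For $z\in\mathbb R^k$, the Hermite tensor of degree $q$ is $\mathrm{He}_q(z)=\mathbb E(z+\mathrm ig)^{\otimes q}\in\mathbb R^{k^q}$, where $g\sim N(0,I_k)$. Let $f(z)$ be $\mathrm{He}_q$ evaluated at the projection of $z$ onto the ball of radius $L^4$.

Given a contraction $W$ of rank at most $k$, take any SVD $W=VDU^\top$ with $U,V\in\mathbb O_{d,k}$. Define
$$S(W)=\frac1n\sum_{s,t\in\mathcal T}\beta_{st}\,\tilde x_s\tilde x_t^\top,\qquad \beta_{st}=f(V^\top\tilde x_s)^\top D^{\otimes q}f(U^\top\tilde x_t).$$
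The weight $\beta_{st}$ is a centered and truncated $q$-th power of the similarity $\tilde x_s^\top W\tilde x_t$. Let $S'(W)$ be the same matrix computed from $n$ independent $N(0,I_d)$ vectors, which we draw once as negative samples. The *contrastive cross-covariance* is
$$N_q(W)=S(W)-S'(W).$$

**Proposition 2.1 (Informal).** *With high probability, simultaneously for all low-rank contractions $W$,*
$$N_q(W)\approx\sum_{m\ne0}p_m\langle W,C_m\rangle^q\,C_m .$$

The precise statement is Proposition A.1. If $W$ correlates most with $C_1=A$, a large power $q$ suppresses the other lags. The approximation can be uniform because $W$ has about $kd$ parameters, whereas $N_q(W)$ is built from about $k^qd$ nearly Gaussian variables.

## 3 Learning the Dynamics from Unordered States

Call the dimension *high* if $d>L^6$ and *low* otherwise. Set $Q=L^4$ in the first case and $Q=d^{2/q}$ in the second. The algorithm uses an odd integer $q$ and constants $C_{\rm op}$ and $k_*\ge3$, all fixed in the proof.

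Let $h\ge0$ be the largest integer with $Q^{1/q^h}\ge k_*$, and put $k_0=\lceil Q^{1/q^h}\rceil$. Then
$$k_*\le k_0\le k_*^q+1,\qquad Q\le k_0^{q^h}\le Q^{3/2}.\tag{3.1}$$

For a matrix $W$, take a matching of size $\lceil pn/2\rceil$ that maximizes $\sum_{(s,t)}\tilde x_s^\top W\tilde x_t$. Let $\Gamma(W)$ be the average of $\tilde x_s\tilde x_t^\top$ over this matching. Finding it is a weighted matching problem, so it takes polynomial time.

**Algorithm 1 (Contrastive system identification).**

1. For every matching of size $k_0$, do the following.
   - Let $S_0=\sum_{(s,t)}\tilde x_s\tilde x_t^\top$. Set $W=S_0/\|S_0\|$ and $k=k_0$.
   - Repeat $h$ times: $W\leftarrow\operatorname{clip}\big(N_q(W)/(C_{\rm op}d)\big)$, then $k\leftarrow k^q$.
   - In high dimension, add $\operatorname{clip}\Gamma(W)$ to a list. In low dimension, add $\operatorname{clip}\big(N_q(W)/(ik^{q-1})\big)$ for $i=1,\dots,2k$.
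2. Choose $B$ in the list to maximize $2v(B)-\|B\|_F^2$. In high dimension, $v(B)=\langle\Gamma(B),B\rangle$. In low dimension, $v(B)=\max\{\langle N_q(B),B\rangle,0\}^{1/(q+1)}$, computed with a full SVD of $B$.
3. In low dimension, multiply $B$ by the sign of $\langle N_{q+1}(B),B\rangle$.
4. Output $B$ and $\hat F=\hat\Sigma^{1/2}B\hat\Sigma^{-1/2}$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and fix $\varepsilon\in(0,1)$. There is $C=C(\rho,\theta,p,\varepsilon)$ such that, if*
$$C\le d\le n/(\log n)^C,$$
*then Algorithm 1 runs in time $n^C$, and $\operatorname{err}(\hat F)\le\varepsilon$ with probability at least $1-e^{-d/C}$.*

Thus a large dimension removes the ambiguity left by the stationary distribution. The next result shows that more samples cannot replace it.

**Proposition 3.1.** *Fix $d$, $\theta<\rho^2$ and $p\le1/2$. For some $\varepsilon>0$, no estimator achieves $\operatorname{err}(\hat F)\le\varepsilon$ with probability tending to one as $n\to\infty$, uniformly over the systems and sampling times allowed by Assumptions 2.1 and 2.2.*

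## 4 Improving the Estimate by Recovering the Time Order

Now let $\mathcal T=\{1,\dots,n\}$, and put $\delta=(1-\rho)\theta$. The *$M$-score* of an unordered pair $\{s,t\}$ is $\max(\tilde x_s^\top M\tilde x_t,\ \tilde x_t^\top M\tilde x_s)$.

**Algorithm 2 (Order recovery).**

1. Obtain $B$ from Algorithm 1, with $p=1/2$ and a small constant $\varepsilon$.
2. Find a simple 2-regular graph on the $n$ points with maximum total $B$-score. Orient each edge in the direction attaining its score.
3. Let $B'$ be the average of $\tilde x_s\tilde x_t^\top$ over these edges. If $\|B-B^\top\|_F^2<\delta d$, replace $B'$ by its symmetric part.
4. Output the $n-1$ pairs with the largest $B'$-scores.

Step 2 is a maximum-weight 2-factor problem, which reduces to weighted matching.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $\mathcal T=\{1,\dots,n\}$. There is $C=C(\rho,\theta)$ such that, if*
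$$C\log n\le d\le n/(\log n)^C,$$
*then Algorithm 2 runs in time $n^C$, and the following hold with probability at least $1-e^{-d/C}$.*

1. *The output is exactly the set of consecutive pairs, so the order is recovered up to reversal.*
2. *The estimate $\hat F=(n^{-1}\sum_{t<n}y_{t+1}y_t^\top)\hat\Sigma^{-1}$, computed in the recovered order, satisfies*
$$\min_{A'\in\{A,A^\top\}}\|\Sigma^{-1/2}\hat F\Sigma^{1/2}-A'\|\le C\sqrt{d/n}.$$

The rate $\sqrt{d/n}$ is optimal even when the order is given (Simchowitz et al., 2018). The logarithmic dimension is also necessary.

**Proposition 4.1.** *Let $\mathcal T=\{1,\dots,n\}$ and $\|A\|\le\rho$. Consider any estimated order, even one computed with knowledge of $F$ and $\Sigma_w$. The number $Z$ of its adjacent pairs that are truly consecutive satisfies*
$$\frac{\mathbb EZ}{n}\le\frac{\frac d2\log\frac1{1-\rho^2}+2}{\log n}.$$

For $1\ll d\ll\log n$, Theorem 3.1 therefore learns the dynamics although every estimated order is almost entirely wrong.

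## 5 Discussion

We have shown that a stationary linear system can be learned in polynomial time without time stamps. For a complete trajectory with $C\log n\le d\le n/(\log n)^C$, shuffling loses only the direction of time.

The exponent of the running time is large and depends on $\rho,\theta,p,\varepsilon$. The results are theoretical, and we report no experiments. We do not determine the sharp constant in $d\ge C\log n$, or the best accuracy as a function of $d$. Proposition 3.1 uses sampling times with gaps, so it does not cover a complete trajectory in fixed dimension. Vanishing $\theta$, hidden states and non-Gaussian noise remain open.

# Appendix

Constants are chosen in the order $q$, $C_{\rm op}$, $k_*$, $C$. Those hidden in $\lesssim$ and $O(\cdot)$ may depend on $\rho,\theta,p,\varepsilon,q$, but not on $k,k_*,C,n,d$. We write $o(1)$ for a quantity that can be made smaller than any prescribed constant by enlarging $C$. The symbol $\Lambda$ denotes a factor $L^{O(1)}$ that may change between lines. Thus $\Lambda\sqrt{d/n}=o(1)$.

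Assumption 2.1 gives
$$\|C_m\|\le\rho^{|m|},\qquad \|C_m\|_F\le\rho^{|m|-1}\|A\|_F\quad(m\ne0).\tag{A.1}$$
The spectral density of $(x_t)$ is
$$\Psi(\omega)=\sum_mC_me^{-\mathrm im\omega}=(I-Ae^{-\mathrm i\omega})^{-1}(I-AA^\top)(I-A^\top e^{\mathrm i\omega})^{-1}.$$
Its eigenvalues lie in $[1/\kappa,\kappa]$, where $\kappa=(1+\rho)/(1-\rho)$. Hence so do those of the joint covariance of any finite set of distinct states.

Let $H=(n^{-1}\sum_{t\in\mathcal T}x_tx_t^\top)^{-1/2}$. By Lemma B.1 and a net of the sphere, with probability $1-O(e^{-d})$,
$$\|H-I\|\le\eta,\tag{A.2}$$
where $\eta$ is a constant multiple of $\sqrt{d/n}$. We have $\hat\Sigma^{-1/2}\Sigma^{1/2}=OH$ for an orthogonal $O$. Rotating all inputs by $O^\top$ maps a run of either algorithm to another run, and preserves the law of the negative samples. We may therefore take $\tilde x_t=Hx_t$. The output of Algorithm 1 then satisfies $\Sigma^{-1/2}\hat F\Sigma^{1/2}=H^{-1}BH$.

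## A Proofs

### A.1 Proof of Proposition 2.1

**Proposition A.1 (Restatement of Proposition 2.1).** *Fix $q\ge6$, of either parity. Let $k$ exceed a large constant and satisfy $k^6\le d$ and $k\le L^6$. Put*
$$E_q(W)=N_q(W)-\sum_{m\ne0}p_m\langle W,C_m\rangle^qC_m.$$
*There is $C_{\rm op}=C_{\rm op}(\rho,q)$ such that, with probability $1-O(e^{-d})$, the following hold for every contraction $W$ of rank at most $k$ and every choice of its SVD.*

- *(a) $|\langle E_q(W),C_j\rangle|\lesssim dk^{q-1}$ for all $|j|\le k$.*
- *(b) If $k^q\le d$, then $N_q(W)$ is within nuclear distance $O(dk^{q-1})$ of a matrix of operator norm at most $C_{\rm op}d$.*
- *(c) If $k^{q-2}\ge d$, then $\|E_q(W)\|_*\lesssim dk^{q-1}$.*

*Proof.* Put $K=k^q\le\Lambda$ and
$$\Phi(U)=n^{-1/2}\sum_{t\in\mathcal T}x_tf(U^\top x_t)^\top\in\mathbb R^{d\times K}.$$
Then $S(W)=H\Phi(HV)D^{\otimes q}\Phi(HU)^\top H$. We compare this with $\bar S(W)=\sum_{m\in\mathbb Z}p_m\langle W,C_m\rangle^qC_m$.

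The function $f$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. If $\|U\|\le2$, then $\mathbb P(\|U^\top x_t\|>L^4)\le e^{-cL^8}$. So the truncation changes each fixed-order moment used below by at most $n^{-2}$.

Let $z,z'$ be jointly Gaussian standard vectors with $\mathbb Ez'z^\top=R$. Wick's formula gives $\|\mathbb E\,\mathrm{He}_q(z)\mathrm{He}_q(z)^\top\|\le q!$ and
$$\mathbb E\,\mathrm{He}_q(z')^\top D^{\otimes q}\mathrm{He}_q(z)=\sum_{\pi\in\mathfrak S_q}\ \prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}\big((DR)^{|c|}\big)=(\operatorname{tr}DR)^q+O(k^{q-1}).\tag{A.3}$$
The last step holds because each trace is at most $k$ in absolute value, and only the identity has $q$ cycles.

**Step 1: reduction to a net.** Fix a coordinate $f_b$ of $f$. For $\|U\|\le2$ and $\|v\|\le1$, put $\varphi_{U,v}(x)=(v^\top x)f_b(U^\top x)$. We have
$$|f_b(z)-f_b(z')|\lesssim\min\{\Lambda,(1+\|z\|+\|z'\|)^{q-1}\}\,\|z-z'\|.$$
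So if two parameters $(U,v)$ are at operator distance $\zeta$, the corresponding functions differ by at most $k^{O(1)}\zeta$ in $L^4$, and by at most $\Lambda\zeta$ in sub-exponential norm.

For $i\ge1$, take a $2^{-i}$-net of the parameters, with log-cardinality $O(kdi)$. Apply Lemma B.2, with $u$ a large multiple of $kdi$, to every $b$ and to every pair of points at distance $O(2^{-i})$ in the nets of levels $i$ and $i+1$. With probability $1-O(e^{-d})$, for all $i$, these increments of $n^{-1/2}\sum_t(\varphi_{U,v}(x_t)-\mathbb E\varphi_{U,v})$ are at most
$$2^{-i}\big(k^{O(1)}\sqrt{kdi}+\Lambda kdi/\sqrt n\big)\le2^{-i}i\,k^{O(1)}\sqrt d .$$
Sum along chains of net points, maximize over $v$, and sum over $b$. For a constant $a\ge1$, the process $\Phi^\circ=\Phi-\mathbb E\Phi$ then satisfies
$$\|\Phi^\circ(U)-\Phi^\circ(U')\|_F\le k^a\sqrt d\,\|U-U'\|^{1/2}\qquad\text{whenever }\|U\|,\|U'\|\le2.\tag{A.4}$$

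Next, let $U$ be deterministic and within $\eta$ of $\mathbb O_{d,k}$. Gaussian integration by parts expresses $\mathbb E[x_t\mathrm{He}_q(U^\top x_t)^\top]$ as $U$ times a matrix whose entries are bounded multiples of entries of $\mathbb E\,\mathrm{He}_{q-1}(U^\top x_t)$. These vanish if $q$ is even. Otherwise they are sums of products of $(q-1)/2\ge2$ entries of $U^\top U-I$. Therefore
$$\|\mathbb E\Phi(U)\|_F\le\sqrt n\,\Lambda\eta^2\le\sqrt d.\tag{A.5}$$

Take a $k^{-2a}$-net of the triples $(U,V,D)$, where $U,V\in\mathbb O_{d,k}$ and $D$ is diagonal with entries in $[0,1]$. Its log-cardinality is $O(kd\log k)\le k^2d$. Since $\eta\le k^{-2a}$, (A.2), (A.4) and (A.5) show that every triple has a neighbor $(U_0,V_0,D_0)$ in the net with
$$\|\Phi(HU)-\Phi(U_0)\|_F+\|\Phi(HV)-\Phi(V_0)\|_F\lesssim\sqrt d.\tag{A.6}$$

**Step 2: a fixed triple.** Fix $(U,V,D)$ in the net, and put $W=VDU^\top$ and $u=3k^2d$. Each bound in this step fails with probability $O(e^{-u})$, so all of them hold simultaneously over the net.

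Let the columns of $P$ be an orthonormal basis of the span of $U$ and $V$, and put $z_t=P^\top x_t$. The function
$$J(\omega)=\Psi P(P^\top\Psi P)^{-1}=\sum_mJ_me^{-\mathrm im\omega}$$
and its first two derivatives have operator norm $O(1)$. Hence $\|J_m\|\lesssim(1+m^2)^{-1}$.

The residual $e_t=x_t-\sum_mJ_mz_{t-m}$ has zero cross-spectrum with $z=(z_t)_{t\in\mathbb Z}$, so the two processes are independent. Its spectral density $\Psi-JP^\top\Psi$ lies between $0$ and $\kappa I$. The function $JP^\top\Psi$ and its second derivative have bounded norm and rank $O(k)$. So the autocovariances $C^e_m$ of $e$ satisfy
$$\|C_m-C_m^e\|_*\lesssim k/(1+m^2).\tag{A.7}$$

Write $\Phi(U)=G_U+\sum_mJ_mY_m$, where
$$G_U=n^{-1/2}\sum_{t\in\mathcal T}e_tf(U^\top x_t)^\top,\qquad Y_m=n^{-1/2}\sum_{t\in\mathcal T}z_{t-m}f(U^\top x_t)^\top .$$
We have $\mathbb EY_m=P^\top C_{-m}\mathbb E\Phi(U)$, which is controlled by (A.5). If $\|\Theta\|_F=1$, then $\|\Theta f(U^\top x_t)\|$ has $L^8$ norm $O(1)$ by Gaussian hypercontractivity. Thus $z_{t-m}^\top\Theta f(U^\top x_t)$ has $L^4$ norm $O(\sqrt k)$ and sub-exponential norm at most $\Lambda$.

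Apply Lemma B.2 over a $1/2$-net of such $\Theta$, at level $u+O(kK)+2\log(2+|m|)$. It gives, for all $m$,
$$\|Y_m\|_F\lesssim k^2(\sqrt d+\sqrt K)\log(2+|m|).$$
Since $k^6\le\min(d,K)$, we conclude that
$$\|\Phi(U)-G_U\|_F\lesssim\sqrt{dK}/k.\tag{A.8}$$
The same holds for $V$.

Define
$$\gamma_m=\frac1n\sum_{t:\ t,\,t+m\in\mathcal T}f(V^\top x_{t+m})^\top D^{\otimes q}f(U^\top x_t).$$
By Lemma B.2, averages of functions bounded by $\Lambda$ deviate from their means by at most $\Lambda\sqrt{d/n}=o(1/K)$. Apply this to the $\gamma_m$ with $|m|\le k$, and to the entries of the empirical second-moment matrices of $f(U^\top x_t)$ and $f(V^\top x_t)$. Both matrices then have operator norm $O(1)$. By (A.3) and Cauchy–Schwarz,
$$\gamma_m=p_m\langle W,C_m\rangle^q+O(k^{q-1})\ \ (|m|\le k),\qquad|\gamma_m|\lesssim K\ \ (m\in\mathbb Z).\tag{A.9}$$

These events depend only on $z$. Condition on such a $z$. Then $(G_U,G_V)$ is a centered Gaussian vector in $\mathbb R^{2dK}$. Its covariance has norm $O(1)$, because
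$$\operatorname{Var}(\langle\Theta,G_U\rangle\mid z)\le\frac\kappa n\sum_t\|\Theta f(U^\top x_t)\|^2\lesssim\|\Theta\|_F^2 .$$
The matrix $T=G_VD^{\otimes q}G_U^\top$ has conditional mean $\sum_m\gamma_mC^e_m$. By (A.1), (A.7) and (A.9),
$$\|\mathbb E[T\mid z]-\bar S(W)\|_*\lesssim Kk+dk^{q-1}+dK\rho^k\lesssim dk^{q-1}.$$

For a contraction $M$, the variable $\langle T,M\rangle$ is a quadratic form of norm $O(1)$ in $(G_U,G_V)$. Apply Lemma B.1 at a level that is a large multiple of $dk^{q-2}$. This gives
$$|\langle T-\bar S(W),M\rangle|\lesssim dk^{q-1}\tag{A.10}$$
for all $M$ in any fixed family of $\exp(O(dk^{q-2}))$ contractions. We include the $C_j$ with $|j|\le k$. If $k^{q-2}\ge d$, we also include a $1/2$-net of all contractions, of size at most $5^{d^2}$. In that case duality gives $\|T-\bar S(W)\|_*\lesssim dk^{q-1}$.

Gaussian concentration gives $\|G_U\|_F,\|G_V\|_F\lesssim\sqrt{dK}$. If $K\le d$, each of these matrices lies in an operator-norm ball of radius $O(\sqrt d)$ with conditional probability at least $1/2$. Frobenius distance to that ball is 1-Lipschitz, so by concentration it is $O(\sqrt u)=O(\sqrt{dK}/k)$. Since $\|MM'\|_*\le\|M\|_F\|M'\|_F$, the matrix $T$ is then within nuclear distance $O(dk^{q-1})$ of a matrix of norm $O(d)$.

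**Step 3: all triples.** Take any triple and its neighbor in the net. By (A.2), (A.6) and (A.8),
$$\|H\Phi(HU)-G_{U_0}\|_F\lesssim\sqrt{dK}/k,$$
and likewise for $V$. Also $\|D^{\otimes q}-D_0^{\otimes q}\|\lesssim1/k$. Hence $S(W)$ is within nuclear distance $O(dk^{q-1})$ of the neighbor's matrix $T$. Passing to the neighbor changes each $\langle W,C_m\rangle$ by $O(1)$, so it changes $\bar S(W)$ by $O(dk^{q-1})$ in nuclear norm. The conclusions of Step 2 for $T$ therefore hold for every $S(W)$.

Apply the same argument to the negative samples, with transition matrix $0$, with $H=I$, and with the same test matrices $M$. Their comparison matrix is $(\operatorname{tr}W)^qI$, which is the $m=0$ term of $\bar S(W)$. Subtracting proves (a)–(c). ∎

### A.2 Analysis of the Iteration

Put
$$\tau=\min(\varepsilon/8,(1-\rho)\theta),\qquad r_1=\tau^2/500,\qquad r_2=r_1^2/128.$$
Let $g_m=\langle A,C_m\rangle/\|A\|_F^2$. Then $g_1=1$, and $|g_m|\le\rho$ for $|m|\ge2$. Moreover $|g_{-1}|=1-\Delta^2/2$, where $\Delta=\min_\pm\|A\pm A^\top\|_F/\|A\|_F$.

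Set $r=r_1$ if $\Delta\le r_1/4$, and $r=r_2$ otherwise. Take an odd $q\ge19$ so large that
$$\frac{2(1-2r_2)^q}{p(1-\rho)}\le\frac{r_2}4.\tag{A.11}$$
Section A.3 imposes two further lower bounds on $q$, which depend only on $\rho,\theta,p,\varepsilon$.

For a contraction $W$ of rank at most $k$, write $b_m=\langle W,C_m\rangle/k$, so that $|b_m|\le\rho^{|m|}$. Call $(W,k)$ *aligned at level* $\mu>0$ if $|b_m/\mu-g_m|\le r$ for all $m\ne0$.

**Lemma A.1.** *If $(W,k)$ is aligned at level $\mu$, then*
$$\sum_{m\ne0}p_mb_m^qC_m=\alpha(A+R),\qquad p(\mu/2)^q\le\alpha\le2,\qquad\|R\|_F\le\tfrac r2\|A\|_F .$$

*Proof.* We have $b_1\ge(1-r)\mu$. Whenever $|g_m|\le1-4r$,
$$|b_m|\le(1-3r)\mu\le(1-2r)b_1.\tag{A.12}$$
This applies to all $|m|\ge2$, and also to $m=-1$ when $\Delta>r_1/4$. By (A.1) and (A.11), those terms contribute at most $p_1b_1^q(r_2/4)\|A\|_F$ in Frobenius norm. If $\Delta>r_1/4$, take $\alpha=p_1b_1^q$.

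Otherwise $b_{-1}$ has the same sign $\chi$ as $g_{-1}$. Since $q$ is odd,
$$b_1^qA+b_{-1}^qA^\top=(b_1^q+|b_{-1}|^q)A+|b_{-1}|^q(\chi A^\top-A).$$
Take $\alpha=p_1(b_1^q+|b_{-1}|^q)$. Then $\|R\|_F\le(\Delta+r_2/4)\|A\|_F\le(r/2)\|A\|_F$. ∎

**Lemma A.2.** *With probability $1-O(e^{-cd})$, for a constant $c>0$, some run of Step 1 of Algorithm 1 ends with $(W,k)$ aligned at a level $\mu\ge k^{-1/(2q)}$.*

*Proof.* Fix $k_0$ disjoint pairs of the form $(t+1,t)$ in $\mathcal T$. Their $2k_0\le d$ points form a Gaussian matrix of operator norm $O(\sqrt d)$, so $\|S_0\|\lesssim d$. By Lemma B.1 and (A.2),
$$|\langle S_0,C_m\rangle-k_0\langle A,C_m\rangle|\le r\theta k_0d\qquad\text{for all }m\ne0.$$
Here the failure probabilities $2\exp(-cd\rho^{-|m|})$ are summable. So the initial $W$ is aligned at level $\|A\|_F^2/\|S_0\|\gtrsim1$, with a constant independent of $k_0$.

By (3.1), the input rank of each round satisfies $k^q\le\min(d,L^6)$. There are at most $\log d$ rounds, so we may assume Proposition A.1 for all of them. Symmetric $q$-tensors over $\mathbb R^k$ span a space of dimension at most $k^q/2$. Hence the next iterate $W'$ has rank at most $k'=k^q$.

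Parts (a) and (b) of Proposition A.1 and Lemma B.4 give
$$\frac{\langle W',C_j\rangle}{k'}=\frac1{C_{\rm op}d}\Big\langle\sum_{m\ne0}p_mb_m^qC_m,\ C_j\Big\rangle+O(1/k)$$
for $|j|\le k$. This also holds for $|j|>k$, where the left side and the main term are both $O(\rho^k)$.

Suppose that $(W,k)$ is aligned at level $\mu\ge k^{-1/(2q)}$. With $\alpha$ from Lemma A.1, put
$$\mu'=\frac{\alpha\|A\|_F^2}{C_{\rm op}d}\ge c_1\mu^q\ge c_1k^{-1/2},\qquad c_1=\frac{p\theta}{2^qC_{\rm op}}.$$
Since $\|C_j\|_F\le\|A\|_F$ for $j\neq0$, we obtain
$$\Big|\frac{\langle W',C_j\rangle}{k'\mu'}-g_j\Big|\le\frac r2+O(k^{-1/2})\le r$$
once $k_*$ is large. Thus $(W',k')$ is aligned at level $\mu'$.

Choose $c_2\ge1$ with $c_1c_2^{q-1}\ge1$. Then $\mu\ge c_2k^{-1/(2q)}$ implies $\mu'\ge c_2(k')^{-1/(2q)}$. This inequality holds initially when $k_*$ is large, so induction completes the proof. ∎

### A.3 Proof of Theorem 3.1

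There are at most $n^{2k_0}$ seed matchings, $k_0$ is bounded, and all feature vectors have polylogarithmic length. This gives the running time. For correctness, let $(W,k)$ be the final pair from Lemma A.2.

**Step 1: the list contains $B_0$ with $\|B_0-A\|_F^2\le2r_1d$.** By Lemma B.4, it suffices to show that some candidate, before clipping, is within nuclear distance $r_1d$ of $A$.

*Low dimension.* Here $d^{2/q}\le k\le d^{3/q}$, so Proposition A.1(c) applies. Together with Lemma A.1 it gives
$$\|k^{-q}N_q(W)-\alpha(A+R)\|_*\lesssim d/k,\qquad\alpha\gtrsim k^{-1/2},\qquad\|R\|_*\le r_1d/2 .$$
Choose $i$ with $|i/k-\alpha|\le1/k$. Then
$$\|N_q(W)/(ik^{q-1})-A\|_*\le r_1d/2+O(dk^{-1/2})\le r_1d.$$

*High dimension.* Here $L^4\le k\le L^6$. Splitting by the parity of $t$ shows that there is a matching of size $\lceil pn/2\rceil$ with all pairs at lag $1$. Its reversal has all pairs at lag $-1$. By Lemma B.3, the average of $b_{s-t}$ over the matching that defines $\Gamma(W)$ is at least
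$$\max(b_1,b_{-1})-O(\sqrt{L/k}+\eta)=\max(b_1,b_{-1})-o(\mu).$$

Call lag $1$ good. Call lag $-1$ good if $\|A-A^\top\|_F\le(r_1/4)\|A\|_F$. By the proof of Lemma A.1, every other nonzero lag has $b_m\le(1-2r)b_1$. So a fraction $1-o(1)$ of the matched pairs have good lags. The average of their $C_{s-t}$ is then within nuclear distance $(r_1/4+o(1))d$ of $A$. By Lemma B.3 with rank $d$, the matrix $\Gamma(W)$ is within nuclear distance $o(d)$ of this average.

**Step 2: the selection rule.** We claim that every contraction $M$ satisfies
$$\langle M,A\rangle-r_1d\ \le\ v(M)\ \le\ \sup_{m\ne0,\ \chi}\chi\langle M,C_m\rangle+r_1d,\tag{A.13}$$
where $\chi=1$ in high dimension and $\chi\in\{\pm1\}$ in low dimension. In high dimension this is Lemma B.3 with rank $d$.

In low dimension, all points have norm at most $L^4$ with probability $1-O(e^{-d})$. The truncation is then inactive, and $\beta_{st}=\mathrm{He}_q(\tilde x_s)^\top W^{\otimes q}\mathrm{He}_q(\tilde x_t)$. So $E_q$ is a homogeneous polynomial of degree $q$ in its matrix argument.

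By polarization and Proposition A.1(c), its symmetric multilinear form has nuclear norm $O(dk^{q-1})$ on contractions of rank at most $\lfloor k/q\rfloor$. Every contraction is a sum of $O(d/k)$ such matrices. The same argument applies in degree $q+1$. Hence, for every contraction $M$,
$$\frac{\langle N_l(M),M\rangle}{d^{l+1}}=\sum_{m\ne0}p_m\Big(\frac{\langle M,C_m\rangle}d\Big)^{l+1}+O(1/k),\qquad l\in\{q,q+1\}.\tag{A.14}$$

Let $\lambda=\sup_{m\ne0}|\langle M,C_m\rangle|/d\le1$. For $l=q$, the sum in (A.14) lies between $p|\langle M,A\rangle/d|^{q+1}$ and $2\lambda^q/(1-\rho)$. Taking $(q+1)$-th roots proves (A.13), provided that $q$, and then $C$, are large.

Now compare the selected $B$ with $B_0$. By (A.13), for some $m\ne0$ and some allowed $\chi$,
$$\|C_m\|_F^2-\|B-\chi C_m\|_F^2=2\chi\langle B,C_m\rangle-\|B\|_F^2\ge\|A\|_F^2-7r_1d .$$
Since $7r_1<(1-\rho^2)\theta$, (A.1) forces $m=\pm1$. Reversing time if necessary, we get
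$$\|B-\chi A\|_F\le\sqrt{7r_1d}\le\tau\sqrt d/8.\tag{A.15}$$

**Step 3: the sign.** This step concerns only low dimension. If $\|A+A^\top\|_F^2\le\varepsilon d/4$, each of $B$ and $-B$ is within $\frac34\sqrt{\varepsilon d}$ of $A$ or of $A^\top$. Either sign is then acceptable.

Otherwise put $\vartheta=\|A\|_F^2/d$ and $\nu_m=\chi\langle B,C_m\rangle/d$. Every $m\ne0$ has $\langle A,C_m\rangle/d\ge-\vartheta+\tau$. By (A.15), $\nu_1\ge\vartheta-\tau/8\ge\theta/2$, and every negative $\nu_m$ satisfies $|\nu_m|\le(1-\tau/2)\nu_1$. For large $q$ it follows that
$$\sum_{m\ne0}p_m\nu_m^{q+2}\ge\nu_1^{q+1}\Big(\frac{p\theta}2-\frac{2(1-\tau/2)^{q+1}}{1-\rho}\Big)\ge\Big(\frac\theta2\Big)^{q+1}\frac{p\theta}4 .$$
Since $q+2$ is odd, (A.14) shows that $\langle N_{q+1}(B),B\rangle$ has sign $\chi$.

In all cases the final $B$ is a contraction within $\frac34\sqrt{\varepsilon d}$ of $A$ or of $A^\top$. Finally, $\|H^{-1}BH-B\|_F=o(\sqrt d)$, so $\operatorname{err}(\hat F)\le\varepsilon$. The failure probabilities sum to at most $e^{-d/C}$. ∎

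### A.4 Proof of Theorem 4.1

Reversing time if necessary, the preceding proof gives a contraction $B$ with $\|B-A\|_F^2\le\varepsilon d$. Let $G$ be the oriented graph from Step 2 of Algorithm 2. Compare it with the true path closed into a cycle. Each is a union of three matchings, so Lemma B.3 with rank $d\ge CL$ gives
$$\frac1n\sum_{(s,t)\in G}\big(\|A\|_F^2-\langle A,C_{s-t}\rangle\big)\le2\sqrt\varepsilon\,d+o(d)\le3\sqrt\varepsilon\,d .$$
Every summand is nonnegative. It is at least $\delta d$ if $|s-t|\ge2$, and it equals $\|A-A^\top\|_F^2/2$ if $s-t=-1$. Put $\xi=12\sqrt\varepsilon/\delta$. For small $\varepsilon$ there are two cases.

- If $\|B-B^\top\|_F^2\ge\delta d$, then $\|A-A^\top\|_F^2\ge\delta d/2$. All but $\xi n$ edges of $G$ have the form $(t+1,t)$. Put $B^\star=A$.
- Otherwise $\|A-A^\top\|_F^2\le2\delta d$. All but $\xi n$ edges join consecutive states, in one orientation or the other. Put $B^\star=(A+A^\top)/2$.

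Since $G$ is simple and has $n$ edges, at most $\xi n$ true edges are missing in either case.

Apply Lemma B.1, with a union bound over a net of the sphere and over subsets of times. With probability $1-O(e^{-d})$,
$$\Big\|\frac1n\sum_{t<n}x_{t+1}x_t^\top-A\Big\|\le c_\rho\sqrt{\frac dn},\qquad\max_{|I|\le2\xi n}\Big\|\frac1n\sum_{t\in I}x_tx_t^\top\Big\|\le c_\rho\Big(\xi\log\frac1\xi+\frac dn\Big),\tag{A.16}$$
where $c_\rho$ depends only on $\rho$. All degrees are at most two. So by Cauchy–Schwarz, the second bound controls the contribution of both the wrong edges and the missing edges. Choosing $\varepsilon$ small and then $C$ large gives
$$\|HB'H-B^\star\|\le\delta/32.$$

Since $d\ge CL$, Lemma B.1 also gives the following with probability $1-e^{-cd}$. For all $s,t$ and each deterministic choice of $B^\star$,
$$\|x_t\|^2\le2d,\qquad|x_s^\top B^\star x_t-\langle B^\star,C_{s-t}\rangle|\le\delta d/16.$$
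Hence $|\tilde x_s^\top B'\tilde x_t-\langle B^\star,C_{s-t}\rangle|\le\delta d/8$ for all $s,t$.

In both cases $\langle B^\star,C_1\rangle\ge\|A\|_F^2-\delta d/2$. For $|m|\ge2$,
$$\langle B^\star,C_m\rangle\le\rho\|A\|_F^2\le\|A\|_F^2-\delta d.$$
So every consecutive pair has a larger score than every other pair. This proves the first claim. The second follows from (A.2) and the first bound in (A.16). ∎

### A.5 Proof of Proposition 3.1

We use the second-moment argument of the broken-sample literature. Take $n=2N$, $\Sigma=I$ and $A=aI$ with $a\in[\sqrt\theta,\rho]$. Let $\mathcal T$ consist of $N$ consecutive pairs. Place them so far apart that they are independent up to a vanishing total variation error, uniformly in $a$.

Let $\mathbb P_a$ be the law of $N$ independent such pairs after shuffling, and let $\mathbb P_0=N(0,I_d)^{\otimes n}$. Then $\mathbb P_a$ is the mixture of $N(0,(I+aM)\otimes I_d)$ over the adjacency matrix $M$ of a uniform perfect matching. For independent $M,M'$, a Gaussian integral gives
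$$\mathbb E_0\Big(\frac{d\mathbb P_a}{d\mathbb P_0}\Big)^2=\mathbb E\det(I-a^2MM')^{-d/2}\le\mathbb E\prod_{\ell\ge1}(1-\rho^{2\ell})^{-dX_\ell}.$$
Here $X_\ell$ counts the components of $M\cup M'$ with $2\ell$ vertices.

These counts have the Ewens distribution with parameter $1/2$. So the right side is the ratio of the coefficients of $w^N$ in $\mathcal G(w)(1-w)^{-1/2}$ and in $(1-w)^{-1/2}$, where
$$\mathcal G(w)=\exp\sum_{\ell\ge1}\frac{(1-\rho^{2\ell})^{-d}-1}{2\ell}w^\ell .$$
The coefficients $\mathcal G_j$ of $\mathcal G$ are nonnegative and decay geometrically. Those of $(1-w)^{-1/2}$ are of order $(1+j)^{-1/2}$. The ratio is therefore at most an absolute constant times $\sum_j\mathcal G_j\sqrt{1+j}$. Call this finite bound $c_d$; it does not depend on $n$.

By Cauchy–Schwarz, an event with $\mathbb P_a$-probability at least $1/2$ has $\mathbb P_0$-probability at least $1/(4c_d)$. Choose more than $4c_d$ values of $a$, and choose $\varepsilon$ so small that their success events are disjoint. These events cannot all have probability tending to one under their respective laws. ∎

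### A.6 Proof of Proposition 4.1

Compare the joint law of the order and the data with a reference law in which the whitened states are independent $N(0,I_d)$ vectors. The Kullback–Leibler divergence is
$$-\frac{n-1}2\log\det(I-AA^\top)\le\frac{nd}2\log\frac1{1-\rho^2}.$$
Under the reference law, the true order is uniform and independent of the estimate. Any $j$ edges of the estimated path are all correct with probability at most $2^j(n-j)!/n!$. Hence
$$\mathbb E_{\rm ref}\,n^Z=\sum_j(n-1)^j\,\mathbb E_{\rm ref}\binom Zj\le\sum_j\frac{(2n)^j}{j!}=e^{2n}.$$
The Donsker–Varadhan inequality now bounds $\mathbb EZ\cdot\log n$ by the divergence plus $2n$. ∎

## B Auxiliary Results

**Lemma B.1 (Hanson–Wright; Vershynin, 2018, Theorem 6.2.1).** *Let $g$ be a centered Gaussian vector with covariance at most $\kappa I$, and let $M$ be a fixed matrix. With probability at least $1-2e^{-u}$,*
$$|g^\top Mg-\mathbb Eg^\top Mg|\le c\kappa(\|M\|_F\sqrt u+\|M\|u),$$
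*where $c$ is an absolute constant.*

**Lemma B.2.** *Fix $m\in\mathbb Z$ and a set $I$ of at most $n$ times. Suppose $\varphi_t=\varphi(x_t,x_{t+m})$ has $L^4$ norm at most $\sigma$ and sub-exponential norm at most $b$. With probability at least $1-4e^{-u}$,*
$$\Big|\sum_{t\in I}(\varphi_t-\mathbb E\varphi_t)\Big|\lesssim\sigma\sqrt{nu}+bu .$$

*Proof.* We use Theorem 1 of Chen, Dafnis and Paouris (2015). It states that if jointly Gaussian centered vectors $X_i$ have covariance at most $\lambda$ times its block diagonal, then
$$\mathbb E\prod_i\phi_i(X_i)\le\prod_i\big(\mathbb E\phi_i(X_i)^\lambda\big)^{1/\lambda}$$
for nonnegative measurable $\phi_i$.

If $m\ne0$, split $I$ by the parity of $\lfloor t/|m|\rfloor$. Within each class the blocks $\{t,t+m\}$ are disjoint, so the inequality applies with $\lambda=\kappa^2$. If $m=0$, use singleton blocks.

Put $\bar\varphi=\varphi_t-\mathbb E\varphi_t$. For $|s|\le c/b$, Cauchy–Schwarz gives
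$$\mathbb Ee^{s\bar\varphi}\le1+\tfrac{s^2}2\mathbb E[\bar\varphi^2e^{|s\bar\varphi|}]\le1+O(s^2\sigma^2).$$
The centered sum over a class therefore has log moment generating function $O(ns^2\sigma^2)$ for $|s|\le c/(\kappa^2b)$. Chernoff's bound finishes the proof. ∎

**Lemma B.3.** *Let $L\le k\le d$. With probability $1-O(e^{-d})$, every matching $\mathcal M$ and every contraction $M$ of rank at most $k$ satisfy*
$$\Big|\sum_{(s,t)\in\mathcal M}\big(\tilde x_s^\top M\tilde x_t-\langle M,C_{s-t}\rangle\big)\Big|\lesssim nk\big(\sqrt{L/k}+\sqrt{d/n}\big).$$

*Proof.* First replace $\tilde x$ by $x$. For fixed $\mathcal M$ and $M$, the sum is a centered quadratic form whose matrix has operator norm at most $1$ and Frobenius norm at most $\sqrt{nk}$. There are at most $(n+1)^n$ matchings. The contractions of rank at most $k$ have a $1/4$-net of size $e^{O(kd)}$. Lemma B.1 at level $O(nL+kd)$ gives the bound on this net.

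The difference between $M$ and its neighbor is a sum of two matrices of rank at most $k$ and norm at most $1/4$. By linearity, the supremum over $M$ is at most twice the maximum over the net. Finally, apply the bound to $HMH$, and use $\|HMH-M\|_*\le3\eta k$. ∎

**Lemma B.4.** *For every matrix $M$ and every contraction $B$,*
$$\|M-\operatorname{clip}M\|_*\le\|M-B\|_*,\qquad\|\operatorname{clip}M-B\|_F^2\le2\|M-B\|_* .$$

*Proof.* Mirsky's inequality gives
$$\sum_i(\sigma_i(M)-1)_+\le\sum_i|\sigma_i(M)-\sigma_i(B)|\le\|M-B\|_*,$$
which is the first claim. The map $\operatorname{clip}$ is the Frobenius projection onto the convex set of contractions. Hence
$$\|\operatorname{clip}M-B\|_F^2\le\langle M-B,\operatorname{clip}M-B\rangle\le2\|M-B\|_*.\qquad∎$$
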